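\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}\,}
\begin{document}

\title{\textbf{A One-Sided Poisson Hypothesis for Double Semi-Stochastic Mean-Field Jackson Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the mean-field limit of a Generalized Jackson Network on a countable graph. The routing matrix is double semi-stochastic, the external rates are bounded, and the hazard rates of the service times lie between two positive constants. Neither underload nor uniqueness of the stationary state is assumed. We prove that, from any initial state, the flow rate at any node satisfies $\lambda(t+s)-\lambda(t)\leq\mu^{\ast}s/t+\psi(s)$. Here $\mu^{\ast}$ is the supremum of the service rates, and $\psi$ vanishes at infinity and depends only on the above bounds. It follows that the flow is nearly constant on windows of fixed length at all times up to $T$, except for a set of measure $O(\log T)$, and that it converges whenever its time average does. The factor $\mu^{\ast}$ and the order $\log T$ are optimal.

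\textbf{Keywords:} Jackson Networks, Non-Linear Markov Processes, Poisson Hypothesis, self-averaging, Oleinik inequality, shock waves.
\end{abstract}

\section{Introduction}

Our subject is infinite queuing networks which are able to remember their initial state. In \cite{RS} Rybko and Shlosman studied the mean-field limit of a Generalized Jackson Network with countably many nodes. This limit is a Non-Linear Markov Process (NLMP), in which node $i$ receives a Poisson flow of some rate $\lambda_{i}(t)$. The Strong Poisson Hypothesis (PH) asserts that these rates converge as $t\rightarrow\infty$. For a double semi-stochastic routing matrix, \cite{RS} establishes it when the network is underloaded and the matrix has no non-zero bounded invariant measure. The latter condition comes from the work of Kelbert, Kontsevich and Rybko \cite{KKR} on exponential servers. It means that no flow can arrive from infinity.

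Many natural networks violate this condition. Among them are the infinite tandem, every random walk on a group, and the simple random walk on $\mathbb{Z}^{3}$ with finitely many exits. There a remote part of the initial state can reach a given node arbitrarily late, and convergence cannot be expected. So we ask: \emph{how restless can the flow at one node be?} Can an initial state be prepared which keeps it oscillating periodically, or at least during a positive fraction of the time?

Persistent oscillations are known in other mean-field networks. They are produced by several classes of customers in \cite{RSV2}, and by heavy-tailed service times in \cite{RS2}. We show that the geometry of the network can do very little in this direction. Let the matrix be double semi-stochastic, the external rates bounded, and the hazard rates of the service times bounded away from zero and infinity. Then a flow can fall abruptly, but a lasting rise near time $t$ takes time proportional to $t$. Since the flow is bounded, it can fall only rarely. The time it spends changing rapidly before $T$ is at most of order $\log T$, uniformly in the graph, the node and the initial state. The infinite tandem attains this order.

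The reason, informally, is the convexity of the Pollaczek--Khinchine formula. A server working at rate $\lambda$ holds $L(\lambda)$ customers on average, so it passes on a small change of its input with delay $L^{\prime}(\lambda)$. Higher levels of the flow are delayed more than lower ones. Every server therefore stretches a rising flow and steepens a falling one, while the routing only takes averages.

The model for our estimate is Oleinik's inequality for convex conservation laws \cite{O}, or equivalently the semiconcavity of solutions of Hamilton--Jacobi equations. Its relatives include the estimates of \cite{BO} for difference schemes and of \cite{AB}, \cite{CP} for non-linear diffusions. In those problems the state at a point is a number, and the flux is a function of it. Here the state is a distribution of queues, possibly far from equilibrium, and for general service times we have no comparison principle for the rates. We use two other tools. One is the self-averaging property discovered in \cite{RS1} (see also \cite{RSV1}): the output rate of a server is an average of its past input rates. The other is the classical monotonicity of departure times in arrival and service times, see \cite{BF}. The new step combines them to produce one convex set of rate functions which all the servers preserve.

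\section{Infinite networks}

\subsection{Markov chain}

The nodes form a finite or countable set. A customer served at $i$ goes to $j$ with probability $p_{ij}$, and leaves with the remaining probability. We assume that $P=\{p_{ij}\}$ is double semi-stochastic:
\begin{equation}
\sum_{j}p_{ij}\leq1,\qquad\sum_{i}p_{ij}\leq1. \label{ds}
\end{equation}
Nothing else is required of $P$. In particular, the network can be open or closed.

\subsection{The servers}

Node $i$ is a single FIFO server with independent service times distributed as $\eta_{i}$, and it has an external Poisson inflow of constant rate $v_{i}$. The time $\eta_{i}$ has a density $f_{i}$ and a hazard rate $h_{i}(x)=f_{i}(x)/\Pr(\eta_{i}>x)$. We assume that for some constants $0<c_{0}\leq c_{1}<\infty$
\begin{equation}
c_{0}\leq h_{i}(x)\leq c_{1},\qquad0\leq v_{i}\leq c_{1}\qquad\text{for all }i\text{ and }x\geq0. \label{haz}
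\end{equation}
The upper bound on $h_{i}$ is among the assumptions of \cite{RS}. The lower bound is not, and Section \ref{lower} shows that it cannot be dropped. We need no smoothness of $f_{i}$ and no underload condition. Put
\[
\mu_{i}=1/\E\eta_{i}\in[c_{0},c_{1}],\qquad\mu^{\ast}=\sup_{i}\mu_{i},\qquad D=2c_{1}.
\]

\subsection{The Non-Linear Markov Process}

A configuration of a server is a pair $(k,\tau)$. Here $k\in\{0,1,\dots,\infty\}$ is the number of customers and $\tau$ is the elapsed service time, with $\tau=0$ if $k=0$. A state is a probability distribution of configurations. Given an initial state and a Poisson input of rate $\lambda(\cdot)$, the output rate is $b(t)=\E\mathfrak{h}_{t}$. Here $\mathfrak{h}_{t}$ is the hazard rate of the service in progress at time $t$, and $\mathfrak{h}_{t}=0$ if the server is idle.

In the NLMP the input and output rates of the nodes are tied by
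\begin{equation}
\lambda_{i}(t)=v_{i}+\sum_{j}b_{j}(t)p_{ji}. \label{nlmp}
\end{equation}
We take this as the definition. For its derivation from large finite networks (the Weak PH) see \cite{RS} and \cite{BRS}.

Always $b_{i}\leq c_{1}$ and $\lambda_{i}\leq D$. Coupling two inputs of the same server gives $|b(t)-\tilde{b}(t)|\leq c_{1}\int_{0}^{t}|\lambda-\tilde{\lambda}|$. By (\ref{ds}), the system (\ref{nlmp}) therefore has exactly one solution for any initial states of the nodes. It is the pointwise limit of the Picard iterations started from $b\equiv0$.

\subsection{One-sided PH}

Here is our main result.

\begin{theorem}
\label{main} There is a non-increasing function $\psi\leq D$, depending only on $c_{0},c_{1}$, with $\psi(s)\rightarrow0$ as $s\rightarrow\infty$, which has the following property. For every network satisfying (\ref{ds}) and (\ref{haz}), every initial state and every node $i$,
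\begin{equation}
\lambda_{i}(t+s)-\lambda_{i}(t)\leq\mu^{\ast}\,\frac{s}{t}+\psi(s)\qquad\text{for all }t,s>0. \label{ole}
\end{equation}
The same holds for $b_{i}$.
\end{theorem}

\begin{corollary}
\label{cor} Assume (\ref{ds}) and (\ref{haz}), and let the node $i$ and the initial state be arbitrary.
\begin{enumerate}
\item For $\delta,H>0$, the set of $t\leq T$ for which the oscillation of $\lambda_{i}$ on $[t,t+H]$ exceeds $\delta$ has measure at most $C\log(2+T)$, where $C$ depends only on $\delta,H,c_{0},c_{1}$.

\item The rate $\lambda_{i}(t)$ converges as $t\rightarrow\infty$ if and only if its time average $t^{-1}\int_{0}^{t}\lambda_{i}$ does.

\item If a trajectory of the NLMP is defined for all $t\in\mathbb{R}$, then $\lambda_{i}(t)$ tends to $\sup\lambda_{i}$ as $t\rightarrow-\infty$ and to $\inf\lambda_{i}$ as $t\rightarrow+\infty$. In particular, a periodic trajectory has constant rates.
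\end{enumerate}
\end{corollary}

\begin{proof}
1. Choose $R$ with $\psi(R)\leq\delta/4$, and let $\gamma=\delta/(8c_{1})$ and $S\geq H/\gamma$. Take points $t_{1}<\dots<t_{n}$ of our set in $[S,(1+\gamma)S]$, at mutual distances at least $R+H$. Let $M_{l}$ be the supremum of $\lambda_{i}$ on $[t_{l},t_{l}+H]$. By (\ref{ole}),
\[
M_{l+1}\leq\inf_{[t_{l},t_{l}+H]}\lambda_{i}+2\gamma c_{1}+\delta/4\leq M_{l}-\delta/2.
\]
So $n\leq1+2D/\delta$. Taking a maximal family, we cover the part of our set in $[S,(1+\gamma)S]$ by that many intervals of length $2(R+H)$. Finally, $O(\log(2+T))$ such segments cover $[H/\gamma,T]$.

2. This is the usual Tauberian argument. Let the time average tend to $a$. Averaging (\ref{ole}) over the later time in $[t,(1+\gamma)t]$ gives $a\leq\liminf\lambda_{i}+\gamma c_{1}$. Averaging it over the earlier time in $[t/(1+\gamma),t]$ gives $\limsup\lambda_{i}\leq a+\gamma c_{1}$. Let $\gamma\rightarrow0$. The converse is obvious.

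3. We can start the process arbitrarily far in the past, so $\lambda_{i}(t+s)\leq\lambda_{i}(t)+\psi(s)$. Hence $\limsup_{+\infty}\lambda_{i}\leq\lambda_{i}(t)\leq\liminf_{-\infty}\lambda_{i}$ for every $t$.
\end{proof}

These statements are sharp.

\begin{theorem}
\label{sharp} 1. Consider the tandem $p_{j+1,j}=1$, $j\geq0$, with $v\equiv0$ and with identical servers of service rate $\mu$ satisfying (\ref{haz}). Let $0<a<\mu$. There are numbers $H,\sigma>0$, $R>1$ and an initial state, in which each node is either empty or stationary for the input rate $a$, such that the following holds. For $t_{l}=\sigma R^{l}$ and all large $l$, the mean of $\lambda_{0}$ is at least $3a/4$ over $[t_{l}-H,t_{l}]$ and at most $a/4$ over $[t_{l},t_{l}+H]$.

2. For every $\alpha\in(0,1)$ there are $c_{0},c_{1}$ for which Theorem \ref{main} becomes false if $\mu^{\ast}$ is replaced by $\alpha\mu^{\ast}$.
\end{theorem}

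By part 1, the rates need not converge, the inequality (\ref{ole}) has no two-sided version, and the order $\log T$ is attained.

We first reduce Theorem \ref{main} to a statement about one server. Fix $K\in[c_{0}/2,c_{1}/2]$ and $\varepsilon,A>0$. For a Borel function $\lambda:[0,\infty)\rightarrow[0,D]$ put $\Lambda(r)=\int_{0}^{r}\lambda$ and
\[
U_{s}(r)=\Lambda(s)+\lambda(s)(r-s)+K\frac{(r-s)^{2}}{s}+\varepsilon s+A\left[2D^{2}-(D-\lambda(s))^{2}\right].
\]
Let $\mathcal{K}$ be the set of those $\lambda$ for which
\begin{equation}
\Lambda(r)\leq U_{s}(r)\qquad\text{for all }r\geq0,\ s>0. \label{class}
\end{equation}
Without the last two terms of $U_{s}$ this is a semiconcavity condition. The last term is concave in $\lambda(s)$, so self-averaging yields a gain proportional to a variance. This gain will pay for the errors which arise when the server is out of equilibrium.

\begin{theorem}
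\label{inv} For every $\varepsilon>0$ there is $A=A(\varepsilon,c_{0},c_{1})$ with the following property. Let a server have hazard rate in $[c_{0},c_{1}]$, service rate $\mu\leq2K$, and any initial state. If its input rate belongs to $\mathcal{K}$, then so does its output rate.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
Take $K=\mu^{\ast}/2$ and $\varepsilon\leq1$. The set $\mathcal{K}$ is convex, contains $0$, and is closed under pointwise limits. Adding a non-negative constant to $\lambda$ preserves (\ref{class}) as long as the sum stays below $D$, because it only decreases $(D-\lambda)^{2}$. So by (\ref{ds}) and Theorem \ref{inv} all the Picard iterates belong to $\mathcal{K}$. Hence so do $\lambda_{i}$ and $b_{i}$.

For $\lambda\in\mathcal{K}$, add the inequalities $\Lambda(T+s)\leq U_{T}(T+s)$ and $\Lambda(T)\leq U_{T+s}(T)$. We get
\[
\lambda(T+s)-\lambda(T)\leq\mu^{\ast}\frac{s}{T}+\varepsilon\left(\frac{2T}{s}+1\right)+\frac{4AD^{2}}{s}.
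\]
Apply this to the NLMP restarted at time $t-T$, where $T=\min(t,s/\sqrt{\varepsilon})$. It gives (\ref{ole}) with
\[
\psi(s)=\min\Big\{D,\ \inf_{0<\varepsilon\leq1}\big[(c_{1}+3)\sqrt{\varepsilon}+4A(\varepsilon,c_{0},c_{1})D^{2}/s\big]\Big\}.
\]
\end{proof}

\section{One server}

In this section we prove Theorem \ref{inv}. We drop the index $i$ and write $\bar{F}(x)=\Pr(\eta>x)\leq e^{-c_{0}x}$. Unless stated otherwise, the initial configuration $(k,\tau)$ is non-random, $k$ is finite, $\lambda\leq D$, and the constants $C,c>0$ depend only on $c_{0},c_{1}$.

Let $Q(t)$ be the number of customers and $W(t)$ the unfinished work. Let $I(u,t)$ be the idle time in $[u,t]$, and write $dI(w)=\mathbf{1}\{Q(w)=0\}\,dw$. Put $B(t)=\int_{0}^{t}b$, so that $\E Q(t)=k+\Lambda(t)-B(t)$. We often use the standard fact that adding work $y$ at time $u$ changes $I(u,w)$ into $(I(u,w)-y)^{+}$.

\subsection{Comparison}

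Let $g_{\tau}$ be the output rate of a server which starts from $(\infty,\tau)$, and let $g=g_{0}$. Two such servers can be coupled to finish a service simultaneously at rate $c_{0}$, and the stationary one has output rate $\mu$. Therefore
\begin{equation}
|g_{\tau}(x)-\mu|\leq c_{1}e^{-c_{0}x}. \label{ren}
\end{equation}
A server makes the most departures when it is never idle. So for $0\leq w\leq r$
\begin{equation}
B(r)\leq k+\Lambda(w)+\mu(r-w)+c_{1}/c_{0},\qquad B(r)\leq\mu r+c_{1}/c_{0}. \label{crude}
\end{equation}
We also need a finer bound. Let $L_{X}(p)$ be the mean number of customers at time $X$ in a server which starts empty and has constant input rate $p$.

\begin{claim}
\label{line} Let $p\geq0$ and $X\leq r$. If $\Lambda(w)\leq y+p(w-r)$ for $w\in[r-X,r]$, then $B(r)\leq k+y-L_{X}(p)$.
\end{claim}

\begin{proof}
Write the arrivals as $N(\Lambda(w))$, with $N$ a Poisson process of rate one, and put $y_{0}=y-pX$. Replace them by $N(y_{0}+p(w-r+X)^{+})$, which is not smaller for $w\leq r$. Give zero service time to the first $k+N(y_{0})$ customers. Both changes make the departures earlier. The mean number of departures by time $r$ becomes $k+y_{0}+pX-L_{X}(p)$.
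\end{proof}

\subsection{Self-averaging}

Fix $t>0$. For $0\leq u<t$, let $\chi(u)$ be the increase of $\E Q(t)$ caused by one extra customer arriving at time $u$. With $I=I(u,t)$ put
\[
\pi(u)=\Pr(I=0),\qquad\beta(u)=\E[\mathfrak{h}_{t};I=0],\qquad\omega(u)=\E[e^{-c_{0}I/2};I>0].
\]
The first part of the next claim is the self-averaging relation of \cite{RS1}, \cite{RSV1}, with the same kernel. We derive it again because we need the formula (\ref{chi}) for its distribution function.

\begin{claim}
\label{sa} 1. The function $\chi$ is the distribution function of a random variable $\xi\in[0,t]$. On $(0,t)$ it has a density
\begin{equation}
q(s)\geq c_{0}e^{-c_{1}(t-s)}\Pr(Q(s)=0). \label{low}
\end{equation}
There is a random variable $Z$, equal to $\lambda(\xi)$ on $\{\xi>0\}$ and to a constant in $[0,c_{1}]$ on $\{\xi=0\}$, such that $\E[Z;\xi\leq u]=\beta(u)$ and $\E Z=b(t)$.

2. We have $0\leq\chi(u)-\pi(u)\leq C\omega(u)$ and $|\beta(u)-\mu\pi(u)|\leq C\omega(u)+Ce^{-c_{0}(t-u)}$.
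\end{claim}

\begin{proof}
Let $\tau(w)$ be the elapsed service time at $w$. Add $\int_{0}^{t-w}g_{\tau(w)}$ to the number of departures up to $w$. The sum is a martingale while the server works, and it decreases at rate $g(t-w)$ while the server is idle. So
\[
B(t)=\int_{0}^{t}g_{\tau}-\E\int_{0}^{t}g(t-w)\,dI(w).
\]
This holds also with the extra customer, who removes the first $\eta$ units of idle time after $u$. Subtracting, we get
\begin{equation}
\chi(u)=1-\E\int_{u}^{t}g(t-w)\bar{F}(I(u,w))\,dI(w). \label{chi}
\end{equation}
Insert here $\bar{F}(I(u,w))=1-\int_{u}^{w}f(I(s,w))\,dI(s)$. It gives $1-\chi(u)=\int_{u}^{t}q$, where $q(s)=\Pr(Q(s)=0)\,\nu(s)$ and
\[
\nu(s)=g(t-s)-\E\Big[\int_{s}^{t}g(t-w)f(I(s,w))\,dI(w)\,\Big|\,Q(s)=0\Big].
\]
The last term equals $\E[g(t-T);T\leq t]$, where $T$ is the end of a busy period started by one customer at $s$. If the server went on with fresh customers after $T$, its output rate at $t$ would be $g(t-s)$. So $\nu(s)$ is the rate of departures at $t$ within this busy period. In particular $\nu(s)\geq f(t-s)$, which gives (\ref{low}). Decomposing according to the start of the current busy period, we also get $\beta(u)=\beta(0)+\int_{0}^{u}\lambda q$ and $\beta(t-)=b(t)$.

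An extra customer only delays the others, so $\chi\geq0$. Thus the expectation in (\ref{chi}) never exceeds $1$. Applying this at the first idle moment after $u$, we get $1-\chi(u)\leq\Pr(I>0)$, that is, $\chi\geq\pi$. In particular $\beta(0)\leq c_{1}\chi(0)$. We put $Z=\beta(0)/\chi(0)$ on $\{\xi=0\}$, with $0/0=0$, and part 1 follows.

Now write (\ref{chi}) as
\begin{equation}
\chi(u)=\E\,\mu\int_{I}^{\infty}\bar{F}-\E\int_{u}^{t}(g(t-w)-\mu)\bar{F}(I(u,w))\,dI(w). \label{chi2}
\end{equation}
Since $t-w\geq I(w,t)$, the last integrand is at most $c_{1}e^{-c_{0}I}$ in absolute value. Hence
\[
\chi(u)-\pi(u)\leq\E[(c_{1}/c_{0}+c_{1}I)e^{-c_{0}I};I>0]\leq C\omega(u).
\]
Finally, let $T$ be the first moment in $[u,\infty)$ at which the server is empty, and let it go on with fresh customers after $T$. Its output rate at $t$ becomes $\beta(u)+\E[g(t-T);I>0]$. By (\ref{ren}) this is within $c_{1}e^{-c_{0}(t-u)}$ of $\mu$. As $t-T\geq I$ on $\{I>0\}$, a second use of (\ref{ren}) gives the bound on $\beta$.
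\end{proof}

We denote the mean delay by
\[
m=\E(t-\xi)=\int_{0}^{t}\chi(u)\,du.
\]

\subsection{Long busy periods}

The server can be overloaded, or it can start with a very long queue, so $m$ has no a priori bound. The next claim compensates for this. It says that on a long interval a small positive idle time is, on average, much less likely than no idle time at all.

\begin{claim}
\label{anti} For $1\leq X\leq t$ we have $\int_{0}^{t-X}\omega(u)\,du\leq CX^{-1/10}(1+m)$.
\end{claim}

\begin{proof}
We first show that for large $\ell$, and for $u+\ell\leq t$, $0\leq z\leq\ell/2-1$, $0<\delta\leq1$,
\begin{equation}
\Pr(I(u,t)\leq z+1)\leq(1+\delta)\Pr(I(u+\ell,t)\leq z)+Ce^{-c\delta^{2}\ell}. \label{step}
\end{equation}
Let $n=\lfloor c_{0}\ell/4\rfloor$. Let $\eta^{(0)}$ be the remaining service time at $u$, and let $\eta^{(1)},\dots,\eta^{(n)}$ be the lengths of the next $n$ services. The latter are independent copies of $\eta$, independent of all the other data which determine the queue after $u$. Outside an event of probability $Ce^{-c\ell}$ we have $\eta^{(0)}+\dots+\eta^{(n)}<\ell/2$.

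If also $I(u,t)\leq z+1$, then all these services start before $u+\ell$. Lengthening any one of them by $1$ then makes $I(u+\ell,t)\leq z$. Averaging over the choice of this service, we get
\[
\Pr(I(u,t)\leq z+1)\leq\E\Big[\frac{1}{n}\sum_{j=1}^{n}\frac{f(\eta^{(j)}-1)}{f(\eta^{(j)})};\ I(u+\ell,t)\leq z\Big]+Ce^{-c\ell},
\]
where $f=0$ on the negative half-line. The ratios are independent, have mean $1$, and are bounded by $c_{1}e^{c_{1}}/c_{0}$. So Hoeffding's inequality gives (\ref{step}).

Let $Y\leq t$ be the age of the current busy period, with $Y=0$ for an idle server. Then $\pi(t-x)=\Pr(Y\geq x)$ and $\E Y\leq m$. For large $x=t-u$ take $\ell=x^{1/2}$, $\delta=x^{-1/5}$, $z=\lceil x^{1/10}\rceil$. Use (\ref{step}) $z$ times to bring the idle time down from $z$ to $0$. Since $\omega(u)\leq\Pr(I(u,t)\leq z)-\pi(u)+e^{-c_{0}z/2}$, we obtain
\[
\omega(t-x)\leq\Pr(x-2x^{3/5}\leq Y<x)+Cx^{-1/10}\Pr(Y\geq x/2)+Ce^{-cx^{1/10}}.
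\]
Integrate over $x\geq X$, with $X$ large. The first term gives at most $C\E[Y^{3/5};Y\geq X/2]\leq CX^{-2/5}m$. The other two give at most $CX^{-1/10}(1+m)$. For bounded $X$ use in addition that $\omega\leq1$.
\end{proof}

The error we will have to control is
\[
\mathcal{E}=\E\big[(k+\Lambda(\xi))\mathbf{1}_{\xi>0}+\mu(t-\xi)+\theta(\mu-Z)(t-\xi)\big]-B(t),
\]
where $\theta$ is a parameter. To express it, put $\zeta=\E[Q(t)-\mu W(t)]$. The mean remaining service time is at most $1/c_{0}$, so $\zeta$ is the expectation of a bounded function of the configuration at time $t$. With $\eta$ independent of the queue, put
\[
J(u)=\mu\lambda(u)\E[\eta;\eta>I(u,t)]-\mu\pi(u)+(\mu-\lambda(u))\chi(u)+\theta(\mu\chi(u)-\beta(u)).
\]

\begin{claim}
\label{err} Let $|\theta|\leq C$ and $k\leq Ct$. Then $|J(u)|\leq C\omega(u)+Ce^{-c_{0}(t-u)}$, and for $1\leq x\leq t$
\begin{equation}
\mathcal{E}\leq\zeta+\int_{t-x}^{t}J(u)\,du+Cx^{-1/10}(1+m). \label{E}
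\end{equation}
\end{claim}

\begin{proof}
We have $\mu\E[\eta;\eta>I]=\pi(u)+O(\omega(u))$, so the bound on $J$ follows from Claim \ref{sa}. By the same claim
\[
\mathcal{E}=\E Q(t)-k\chi(0)+\int_{0}^{t}\big[(\mu-\lambda)\chi+\theta(\mu\chi-\beta)\big]\,du.
\]
Now $W(t)$ is the work brought into the current busy period, minus the age of that period. A customer added at $u$ with service time $\eta$ belongs to this period exactly when $\eta>I(u,t)$. So Mecke's formula (see \cite{LP}) gives
\begin{equation}
\E W(t)=\E[W(0);I(0,t)=0]+\int_{0}^{t}\big(\lambda(u)\E[\eta;\eta>I(u,t)]-\pi(u)\big)\,du. \label{work}
\end{equation}
Since $\chi(0)\geq\pi(0)$, it follows that
\[
\mathcal{E}\leq\zeta+\int_{0}^{t}J+\E[\mu W(0)-k;\ I(0,t)=0].
\]
The fourth moment of $\mu W(0)-k$ is at most $Ct^{2}$, and $\pi(0)\leq m/t$. So the last term is at most $t^{3/4}\pi(0)+Ct^{-1/4}\leq Ct^{-1/4}(1+m)$. It remains to apply Claim \ref{anti} on $[0,t-x]$.
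\end{proof}

\subsection{The stationary server}

Let the input rate be a constant $a<\mu$, and put $\rho=a/\mu$ and $\kappa=\mu^{2}\E\eta^{2}/2\geq1/2$. By the Pollaczek--Khinchine formula, in the stationary state
\[
\E Q=L(a)=\rho+\frac{\kappa\rho^{2}}{1-\rho},\qquad\E W=\frac{\kappa\rho}{\mu(1-\rho)}.
\]
Thus $\mu L^{\prime}(a)=1-\kappa+\kappa(1-\rho)^{-2}$, which lies between $1$ and $2\kappa(1-\rho)^{-2}$. Hence for $0\leq p<\mu$
\begin{equation}
L(p)-L(a)-L^{\prime}(a)(p-a)=\frac{\kappa(p-a)^{2}}{\mu^{2}(1-\rho)^{2}(1-p/\mu)}\geq L^{\prime}(a)\frac{(p-a)^{2}}{2\mu}. \label{conv}
\end{equation}
This inequality is the source of the constant in Theorem \ref{main}.

We mark by hats the quantities which belong to the stationary server. They are defined for all $u<t$. The idle time $I(u,t)$ is at least $t-u$, minus $W(u)$, minus the work which arrives in $[u,t]$. So by Chernoff's bound $\hat{\pi}$ and $\hat{\omega}$ decay exponentially in $t-u$, and then so do $\hat{\chi},\hat{\beta},\hat{J}$. This decay is uniform over all our servers and all $a\leq\mu-\delta$, for a fixed $\delta>0$. The convergence $L_{X}(a)\rightarrow L(a)$ as $X\rightarrow\infty$ is uniform in the same sense, since the two queues agree once the stationary one has been empty. Note also that $L_{X}(p)$ is non-decreasing in $p\in[0,\infty)$.

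\begin{claim}
\label{stat} We have $\int_{-\infty}^{t}\hat{\chi}=L^{\prime}(a)$ and $\hat{\zeta}+\int_{-\infty}^{t}\hat{J}=L(a)+(1+\theta)(\mu-a)L^{\prime}(a)$.
\end{claim}

\begin{proof}
By stationarity we can fix $u=0$ in (\ref{chi2}) and integrate over $t>0$. The first term gives the mean time needed to accumulate an independent amount of idle time which has density $\mu\bar{F}$, and so has mean $\kappa/\mu$. By Wald's identity this mean time is
\[
\frac{\E W+\kappa/\mu}{1-\rho}=\frac{\kappa}{\mu(1-\rho)^{2}}.
\]
The second term gives $\int_{0}^{\infty}(g-\mu)\cdot\int_{0}^{\infty}\bar{F}=(\kappa-1)/\mu$, by the two-term expansion of the renewal function. The difference is $L^{\prime}(a)$.

By Claim \ref{sa}, $d\hat{\beta}=a\,d\hat{\chi}$, so $\hat{\beta}=a\hat{\chi}$. Formula (\ref{work}) holds on $(-\infty,t)$ with no initial term. So the first two terms of $\hat{J}$ integrate to $\mu\E W=L(a)-\hat{\zeta}$, and the second identity follows.
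\end{proof}

\subsection{Proof of Theorem \ref{inv}}

The output rate is linear in the initial state. By Jensen's inequality it is therefore enough to treat non-random initial configurations.

Suppose that the theorem fails for some $\varepsilon$. Then there is a sequence of counterexamples with $A\rightarrow\infty$. The number $K$, the server, the configuration $(k,\tau)$ and the input $\lambda\in\mathcal{K}$ can all vary along it. We suppress the index of the sequence, and $o(1)$ refers to it. For each member there are $t>0$ and $r=(1+\theta)t\geq0$ such that, with $a=b(t)$,
\begin{equation}
B(r)-B(t)-\theta ta>(K\theta^{2}+\varepsilon)t+A\left[2D^{2}-(D-a)^{2}\right]. \label{bad}
\end{equation}
The left side is at most $c_{1}|\theta|t$. Hence $|\theta|\leq c_{1}/K\leq C$ and $t\rightarrow\infty$.

If $k>C_{0}t$ with $C_{0}$ large, then the server stays busy up to time $\max(r,t)$, outside an event of probability $e^{-ct}$. By (\ref{ren}) the left side of (\ref{bad}) is then bounded, which is impossible. So $k\leq C_{0}t$, and Claim \ref{err} applies.

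\subsubsection{The mean delay is bounded}

Introduce the random variable
\begin{align*}
G={}&(k+\Lambda(\xi))\mathbf{1}_{\xi>0}+\theta Z\xi+(K\theta^{2}+\varepsilon)\xi\\
&+A\left[2D^{2}-(D-Z)^{2}\right]+\mu(1+\theta)(t-\xi).
\end{align*}
On $\{\xi>0\}$ it can be written as
\begin{equation}
G=k+U_{\xi}(w)+\mu(r-w),\qquad w=(1+\theta)\xi\leq r, \label{G}
\end{equation}
while on $\{\xi=0\}$ we have $G\geq\mu r$. So (\ref{class}) and (\ref{crude}) give
\begin{equation}
B(r)-G\leq c_{1}/c_{0}. \label{G1}
\end{equation}
On the other hand $\E Z=a$, and therefore
\[
\E G=\mathcal{E}+B(t)+\theta ta+(K\theta^{2}+\varepsilon)(t-m)+A\left[2D^{2}-(D-a)^{2}-\Var Z\right].
\]
Thus (\ref{bad}) says that
\begin{equation}
\E[B(r)-G]+\mathcal{E}>(K\theta^{2}+\varepsilon)m+A\,\Var Z. \label{key}
\end{equation}
By (\ref{G1}) and (\ref{E}) the left side is at most $Cx+Cx^{-1/10}m$. Fix $x$ with $Cx^{-1/10}<\varepsilon/2$. We conclude that
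\[
m\text{ is bounded},\qquad\Var Z\rightarrow0.
\]

\subsubsection{The server is almost stationary}

Now the constants can depend on $\varepsilon$. By Claim \ref{anti}, the function $\E e^{-c_{0}I(u,t)/2}=\pi(u)+\omega(u)$ has a bounded integral over $[0,t]$. Since $I(u,t)$ is monotone in $u$, for every $z\geq0$ we get
\begin{equation}
\int_{0}^{t}\Pr(I(u,t)\leq z)\,du\leq C(z),\qquad\Pr(I(t-X,t)\leq z)\leq C(z)/X. \label{idle}
\end{equation}

Fix a large $X$. With probability at least $1/2$ the server empties during $[t-X-1,t]$. The number of departures in this interval is dominated by a Poisson variable of mean $c_{1}(X+1)$. So $Q(t-X-1)$ is below a constant depending on $X$, with probability at least $1/4$. From such a configuration there is a probability bounded away from zero that all customers leave within unit time and nobody arrives before $t$. Hence $\Pr(Q(s)=0)$ is bounded below on $[t-X,t]$, and by (\ref{low}) so is $q(s)$. As $\int q\,(\lambda-a)^{2}\leq\Var Z$, we get
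\begin{equation}
\int_{t-X}^{t}|\lambda(s)-a|\,ds\rightarrow0\qquad\text{for every }X. \label{flat}
\end{equation}

Pass to a subsequence along which $a,\mu,\kappa,\theta,K$ converge. We claim that $\lim a<\lim\mu$. Suppose not, and let $0<\delta<1$. By (\ref{flat}), with probability $1-o(1)$ the input on $[t-X,t]$ contains a Poisson flow of rate $(1-\delta)\mu$. Let $T$ be the time which an initially empty server with that input needs to accumulate a unit of idle time. It has mean $1/\delta$ and, for fixed $\delta$, uniformly exponential tails. We have $\Pr(I(t-x,t)\leq1)\geq\Pr(T\geq x)-o(1)$ for $x\leq X$. Integrating and letting $X\rightarrow\infty$, we get $1/\delta\leq C(1)$ from (\ref{idle}). This is false for small $\delta$.

So we can compare our server with the stationary one which has the same service time and input rate $a$. By (\ref{flat}), with probability $1-o(1)$ they receive the same customers during $[t-X,t]$. From its first empty moment after $t-X$, each of them then coincides with the server started empty at $t-X$. By (\ref{idle}), our server fails to empty before $t-x$ with probability at most $C(x)/X$, and the same is true of the stationary one. Since $X$ is arbitrary, for every fixed $x$ the total variation distance between the two trajectories on $[t-x,t]$ tends to zero.

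In view of (\ref{chi}) and (\ref{flat}), this gives
\[
\zeta-\hat{\zeta}\rightarrow0,\qquad\sup_{[t-x,t)}|\chi-\hat{\chi}|\rightarrow0,\qquad\int_{t-x}^{t}|J-\hat{J}|\rightarrow0.
\]
From now on $a,\mu,\kappa,\theta,K$ denote the limit values, and $L$ is formed with them. We use (\ref{E}), Claim \ref{stat}, and the identity $\E[t-\xi;t-\xi<x]=\int_{t-x}^{t}\chi-x\chi(t-x)$. They yield
\begin{gather}
\limsup\mathcal{E}\leq L(a)+(1+\theta)(\mu-a)L^{\prime}(a), \label{lim1}\\
\lim_{x\rightarrow\infty}\limsup\big|\E[t-\xi;\ t-\xi<x]-L^{\prime}(a)\big|=0. \label{lim2}
\end{gather}
In particular, $\liminf m\geq L^{\prime}(a)$.

\subsubsection{The contradiction}

It remains to improve (\ref{G1}). Put $p=a+2K\theta$, and set $L(p)=+\infty$ if $p\notin[0,\mu)$. Fix $x$ and a real number $M<L(p)$. Let $\mathcal{A}$ be the event that $t-\xi<x$ and $|Z-a|\leq\delta$. Here $\delta\rightarrow0$ so slowly that the second condition has probability $1-o(1)$. Then $\Pr(\mathcal{A})\geq1-m/x-o(1)$.

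On $\mathcal{A}$ we eventually have $\xi>0$. Moreover $U_{\xi}^{\prime}(w)=p+o(1)$, uniformly on $\mathcal{A}$ and for bounded $w-r$. If $p<0$, then for every fixed $X$
\[
B(r)\leq k+\Lambda(r+X)\leq k+U_{\xi}(r)+pX+o(1).
\]
If $p\geq0$, then $\theta\geq-a/(2K)\geq-a/\mu>-1$, so $r\rightarrow\infty$. Then (\ref{class}) and Claim \ref{line} give
\[
B(r)\leq k+U_{\xi}(r)-L_{X}(p)+o(1).
\]
In both cases a large enough $X$ yields $B(r)\leq k+U_{\xi}(r)-M+o(1)$. (For $p\geq\mu$ use the monotonicity of $L_{X}$ and the fact that $L$ blows up at $\mu$.) Comparing with (\ref{G}), we find that on $\mathcal{A}$
\[
B(r)-G\leq(p-\mu)(1+\theta)(t-\xi)-M+o(1).
\]
Use (\ref{G1}) outside $\mathcal{A}$, take expectations, and let $x\rightarrow\infty$. By (\ref{lim2}),
\[
\limsup\E[B(r)-G]\leq(p-\mu)(1+\theta)L^{\prime}(a)-M.
\]
Insert this and (\ref{lim1}) into (\ref{key}):
\[
L(a)+(1+\theta)(p-a)L^{\prime}(a)-M\geq(K\theta^{2}+\varepsilon)L^{\prime}(a).
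\]
This holds for every $M<L(p)$, so $p\in[0,\mu)$. Since $\theta=(p-a)/(2K)$, we arrive at
\[
L(p)-L(a)-L^{\prime}(a)(p-a)\leq L^{\prime}(a)\left(\frac{(p-a)^{2}}{4K}-\varepsilon\right).
\]
But $4K\geq2\mu$ and $L^{\prime}(a)>0$, so this contradicts (\ref{conv}). Theorem \ref{inv} is proved.\ \rule{0.5em}{0.5em}

\medskip
Being a proof by contradiction, the argument gives no explicit rate of decay for $\psi$.

\section{Examples}

\subsection{Shock waves in the tandem}

Here we prove part 1 of Theorem \ref{sharp}. The constants can now depend on $a$ and on the service time.

For a Borel function $\lambda:\mathbb{R}\rightarrow[0,a]$ consider the server which has been running with this input since time $-\infty$. Let $\Psi\lambda$ be its output rate and $N_{\lambda}(t)$ its mean number of customers. This server is dominated by the stationary one with rate $a$, so $\pi(u)+\omega(u)\leq Ce^{-c(t-u)}$. By Claim \ref{sa} the same bound holds for $\chi$, and $\Psi\lambda(t)=\E\lambda(\xi)\leq a$.

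Differentiate along the segment which joins two inputs $\lambda$ and $\tilde{\lambda}$. The perturbation formula for Poisson processes (see \cite{LP}) gives
\begin{equation}
N_{\tilde{\lambda}}(t)-N_{\lambda}(t)=\int_{-\infty}^{t}\bar{\chi}(u)\big(\tilde{\lambda}(u)-\lambda(u)\big)\,du. \label{pert}
\end{equation}
Here $\bar{\chi}$ is the average of the functions $\chi$ along the segment. So it is a distribution function on $(-\infty,t]$, and $\bar{\chi}(u)\leq Ce^{-c(t-u)}$. An extra customer at $u$ affects the configuration at $t$ only if $\eta>I(u,t)$. So in the same way
\begin{equation}
|\Psi\tilde{\lambda}(t)-\Psi\lambda(t)|\leq C\int_{-\infty}^{t}e^{-c(t-u)}|\tilde{\lambda}(u)-\lambda(u)|\,du. \label{lip}
\end{equation}
If $\Lambda$ is any primitive of $\lambda$, we write $\Psi\Lambda=\Lambda-N_{\lambda}$, which is a primitive of $\Psi\lambda$. Integration by parts in (\ref{pert}) gives $\Psi\tilde{\Lambda}(t)-\Psi\Lambda(t)=\int(\tilde{\Lambda}-\Lambda)\,d\bar{\chi}$. So $\Psi$ is monotone on primitives.

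\subsubsection{One shock}

Let $\Lambda^{0}(t)=\min(at,0)$ and $\sigma=L(a)/a$. The map $\Psi$ shifts both $at$ and $0$ by $\sigma$ in time, so $\Psi^{n}\Lambda^{0}(t)\leq\Lambda^{0}(t-n\sigma)$. For the lower bound we use a travelling barrier, as one does for viscous conservation laws. Put
\[
V(t)=-\frac{a}{\gamma}\log(1+e^{-\gamma t}),\qquad\varphi=V^{\prime}=\frac{a}{1+e^{\gamma t}},\qquad y=\frac{\varphi(a-\varphi)}{a}.
\]
Then $\Lambda^{0}-a/\gamma\leq V\leq\Lambda^{0}$. Also $\varphi^{\prime}=-\gamma y$ and $|y^{\prime}|\leq\gamma y$, so $|\varphi(t-x)-\varphi(t)|\leq\gamma xe^{\gamma x}y(t)$ for $x\geq0$.

Compare the input $\varphi$ with the constant input $\varphi(t)$ by means of (\ref{pert}). For small $\gamma$ we get $N_{\varphi}(t)\leq L(\varphi(t))+C\gamma y(t)$. The function $L$ is uniformly convex on $[0,a]$, with $L(0)=0$ and $L(a)=\sigma a$, so $L(\varphi)\leq\sigma\varphi-cy$. Thus for a small fixed $\gamma$
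\[
N_{\varphi}(t)\leq\sigma\varphi(t)\leq V(t)-V(t-\sigma).
\]
This means that $\Psi V(t)\geq V(t-\sigma)$. By monotonicity, for all $n$ and $t$,
\[
\Lambda^{0}(t-n\sigma)-a/\gamma\leq\Psi^{n}\Lambda^{0}(t)\leq\Lambda^{0}(t-n\sigma).
\]
Take $H=8/\gamma$. The mean of the rate $\Psi^{n}(a\mathbf{1}_{t<0})$ is then at least $7a/8$ over $[n\sigma-H,n\sigma]$ and at most $a/8$ over $[n\sigma,n\sigma+H]$.

\subsubsection{Infinitely many shocks}

Let node $j$ start in the stationary state of rate $a_{j}\in\{0,a\}$. If we put $\lambda_{j}(t)=a_{j}$ for $t<0$, then $\lambda_{j}(t)=\Psi\lambda_{j+1}(t)$ for $t\geq0$. For the step $\tilde{a}_{j}=a\mathbf{1}_{j\leq n}$ this gives $\tilde{\lambda}_{0}=\Psi^{n}(a\mathbf{1}_{t<0})$. For any other choice, iteration of (\ref{lip}) shows that for $t\geq0$
\[
|\lambda_{0}(t)-\tilde{\lambda}_{0}(t)|\leq\frac{C}{c}\,e^{-ct}\sum_{j\geq1}|a_{j}-\tilde{a}_{j}|\,\frac{(Ct)^{j-1}}{(j-1)!}.
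\]
Let $|t-n\sigma|\leq H$, and let $S$ be a large fixed integer. By Stirling's formula, the terms with $j\leq n/S$ or $j>Sn$ contribute $o(1)$ as $n\rightarrow\infty$.

Now take $R=S^{2}$. Put $a_{j}=a$ if $R^{l}/S<j\leq R^{l}$ for some $l$, and $a_{j}=0$ otherwise. For $n=R^{l}$ this sequence agrees with the step on $(n/S,Sn]$. So $\lambda_{0}-\tilde{\lambda}_{0}\rightarrow0$ uniformly on $[t_{l}-H,t_{l}+H]$, and part 1 of Theorem \ref{sharp} follows.\ \rule{0.5em}{0.5em}

\subsection{The constant}

To prove part 2, take the tandem $n\rightarrow n-1\rightarrow\dots\rightarrow0$ of identical servers. Let it start empty, with $v_{n}=a<\mu$ and no other inflow. All the rates are at most $a$, so each node holds at most $L(a)$ customers on average. Hence
\[
\Lambda_{0}(t)=\int_{0}^{t}\lambda_{0}\geq at-nL(a).
\]
A customer stays at a node at least for the service time, so $B\leq\Lambda\ast f$ at each node. Thus $\Lambda_{0}(t)\leq a\,\E(t-\Sigma_{n})^{+}$, where $\Sigma_{n}$ is a sum of $n$ independent service times. In particular $\Lambda_{0}(n/\mu)=O(\sqrt{n})$. So there is $t_{0}\in[n/\mu-n^{3/4},n/\mu]$ with $\lambda_{0}(t_{0})=o(1)$.

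Suppose that (\ref{ole}) holds with $\alpha\mu$ in place of $\mu^{\ast}$. Take $t=t_{0}$, integrate over $s\leq xn$, divide by $n$ and let $n\rightarrow\infty$. We get
\[
a/\mu+ax-L(a)\leq\alpha\mu^{2}x^{2}/2.
\]
For $x=a/(\alpha\mu^{2})$ this reads $\alpha\geq(1-\rho)/(2\kappa)$. The load $\rho$ can be arbitrarily small. Also $\kappa$ can be arbitrarily close to $1/2$: take $h=c_{0}$ on $[0,1]$ and $h=c_{1}$ afterwards, with $c_{0}$ small and $c_{1}$ large. So no $\alpha<1$ works for all $c_{0},c_{1}$.\ \rule{0.5em}{0.5em}

\subsection{\label{lower}Small hazard rates}

Finally, Theorem \ref{main} fails if the hazard rate is only bounded above, even when $\psi$ is allowed to depend on the service time. Let $h=n^{-3}$ on $[n^{3},n^{3}+n^{2})$ for $n\geq2$, and $h=1$ elsewhere. This service time has an exponentially decaying tail. Start a server from the configuration $(\infty,n^{3})$. With probability at least $1-1/n$ its first service lasts until time $n^{2}$, and after that it ends at rate $1$. So $b(n^{2}-1)\rightarrow0$, while $b(n^{2}+n)\rightarrow\mu$ by the renewal density theorem. This contradicts (\ref{ole}) for $t=n^{2}-1$, $s=n+1$ and large $n$.

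\end{document}
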